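# The Cost of Compressing Nyström Samples: Tight Bounds for Sparse Combinations and Linear Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The double Nyström method replaces a large spanning set by $\ell$ samples, each a linear combination of instances. We determine the least worst-case cost of such a compression when the coefficients may depend arbitrarily on the data. The goal is a rank-$k$ approximation within a factor $1+\epsilon$ of optimal. Put $s=k/\epsilon$ for the trace error and $s=\sqrt{nk/\epsilon}$ for the squared Frobenius error.

For fixed $\delta\in(0,1)$, $n\ge 64k/(\delta^2\epsilon)$ and $k\le\ell\le(1-\delta)s$, the required number of nonzero coefficients is $\Theta(s+sk/\log(2\ell/k))$. The required size of a linear circuit of any depth is $\Theta(s+sk/\log 2s)$. Both costs fall to $\Theta(s)$ once $\ell$ exceeds a constant multiple of $s$. The lower bounds hold for Gaussian kernels and every sample-based rank-$k$ truncation. The upper bounds are existence results, which use the whole kernel matrix and a suitable truncation.

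## 1 Introduction

Lim et al. (2015) write the samples of a Nyström scheme as $\mathbf W=\mathbf\Phi\mathbf\Omega$, where the columns of $\mathbf\Phi$ are the $n$ feature vectors and $\mathbf\Omega\in\mathbb R^{n\times\ell}$. Column sampling gives $\mathbf\Omega$ one nonzero per column, and kernel $K$-means gives it one nonzero per row. Their CAPS sampling, on which the double Nyström method is built, uses a dense $|S|\times\ell$ block on a spanning set $S$. They attribute the accuracy of the last two schemes to the use of linear combinations.

Combinations have a price, because the kernel values of every instance must be multiplied by $\mathbf\Omega^\top$. For CAPS this takes about $|S|\ell$ operations per instance. One might hope to save most of this work by keeping more samples and making them sparse, or by using a fast transform or several levels of compression. Tbl 1 shows exactly how much can be saved, up to constants.

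**Table 1:** Worst-case cost of compression, for fixed $\delta$ and $n\ge64k/(\delta^2\epsilon)$. Here $s=k/\epsilon$ (trace error) or $s=\sqrt{nk/\epsilon}$ (squared Frobenius error).

| number of samples | nonzeros of $\mathbf\Omega$ | wires of a circuit for $\mathbf\Omega^\top$ |
|---|---|---|
| $k\le\ell\le(1-\delta)s$ | $\Theta\big(s+\frac{sk}{\log(2\ell/k)}\big)$ | $\Theta\big(s+\frac{sk}{\log 2s}\big)$ |
| $\ell\ge Cs$ | $\Theta(s)$ | $\Theta(s)$ |

Thus extra samples save only a logarithmic factor, until there are about enough of them to dispense with combinations altogether.

**Earlier work.** Column selection needs $\Theta(k/\epsilon)$ columns for the trace error (Deshpande & Vempala, 2006; Guruswami & Sinop, 2012; Boutsidis et al., 2014). It needs $\Omega(\sqrt{nk/\epsilon})$ columns for the Frobenius error of the Nyström approximation (Wang & Zhang, 2013). These bounds count the nonzero *rows* of $\mathbf\Omega$, so they give only the term $s$ in Tbl 1.

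The closest work is that of Magdon-Ismail & Boutsidis (2015) on sparse linear encoders, which is the case of trace error with $\ell=k$. Their encoder has $O(k^2/\epsilon)$ nonzeros, while their lower bound, inherited from column selection, is $\Omega(k/\epsilon)$. Lower bounds for random sketches (Epperly & Webber, 2026; Beretta et al., 2026) concern matrices drawn independently of the data, and do not apply to a data-dependent $\mathbf\Omega$.

## 2 The Cost of Compression

In this section, we define accuracy and cost and state the results. Sections A and B contain the proofs.

### 2.1 Setting

Let $\mathbf K=\mathbf\Phi^\top\mathbf\Phi$, with best rank-$k$ approximation $\mathbf K_k$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{(1)}$ for the trace norm, and $\|\cdot\|_{(2)}=\|\cdot\|_F$. The orthogonal projection onto $\mathrm{col}(\mathbf A)$ is $\mathbf P_{\mathbf A}$. The letters $c,C$ denote positive absolute constants, and a subscript $\delta$ allows dependence on $\delta$.

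A sample-based approximation chooses at most $k$ principal directions inside $\mathrm{col}(\mathbf\Phi\mathbf\Omega)$. It therefore has the form
$$\mathbf K\langle\mathbf Z\rangle=\mathbf\Phi^\top\mathbf P_{\mathbf\Phi\mathbf Z}\mathbf\Phi=\mathbf K\mathbf Z(\mathbf Z^\top\mathbf K\mathbf Z)^\dagger\mathbf Z^\top\mathbf K,\qquad \mathrm{col}(\mathbf Z)\subset\mathrm{col}(\mathbf\Omega),\quad \mathrm{rank}(\mathbf Z)\le k.$$
This includes the standard and one-shot Nyström methods (Lim et al., 2015, Lem 2).

**Definition 1.** For $p\in\{1,2\}$, the matrix $\mathbf\Omega$ is *$(\epsilon,p)$-accurate* for $\mathbf K$ if some such $\mathbf Z$ satisfies
$$\|\mathbf K-\mathbf K\langle\mathbf Z\rangle\|_{(p)}^p\le(1+\epsilon)\|\mathbf K-\mathbf K_k\|_{(p)}^p .$$

For $p=1$, the one-shot method finds the best $\mathbf Z$ (Lim et al., 2015, Thm 1). Accuracy then means that its squared normalized reconstruction error is within $1+\epsilon$ of the optimum. For $p=2$, the ratio being bounded is the square of their normalized approximation error. We assume nothing about the orthogonality or conditioning of $\mathbf\Omega$.

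**Definition 2.** A *linear circuit* is a directed acyclic graph with $n$ input nodes and real weights on its wires. Every other node is a gate, which computes the weighted sum of its incoming values. We let $\mathrm{wires}(\mathbf\Omega)$ be the least number of wires in a circuit whose designated output gates compute $\mathbf c\mapsto\mathbf\Omega^\top\mathbf c$. We let $\mathrm{nnz}(\mathbf\Omega)$ be the number of nonzero entries.

The number of nonzero rows of $\mathbf\Omega$ is at most $\mathrm{wires}(\mathbf\Omega)$, which is at most $\mathrm{nnz}(\mathbf\Omega)$. Finally, set
$$s_p(n)=n\,\big(k/(\epsilon n)\big)^{1/p},\qquad\text{so that}\quad s_1(n)=k/\epsilon,\quad s_2(n)=\sqrt{nk/\epsilon}.$$

### 2.2 Main Results

**Theorem 1.** *Let $p\in\{1,2\}$, $\epsilon,\delta\in(0,1)$, $n\ge64k/(\delta^2\epsilon)$, $s=s_p(n)$ and $k\le\ell\le(1-\delta)s$. For each of the two inequalities below, there is a Gaussian kernel matrix on at most $n$ points for which every $(\epsilon,p)$-accurate $\mathbf\Omega$ with at most $\ell$ columns satisfies it:*
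$$\mathrm{nnz}(\mathbf\Omega)\ge c_\delta\Big(s+\frac{sk}{\log(2\ell/k)}\Big),\qquad \mathrm{wires}(\mathbf\Omega)\ge c_\delta\Big(s+\frac{sk}{\log 2s}\Big).$$
*There is also such a matrix for which every $(\epsilon,p)$-accurate $\mathbf\Omega$, with any number of columns, has at least $s/5$ nonzero rows.*

**Theorem 2.** *Let $p\in\{1,2\}$, $\epsilon\in(0,1)$, $n\ge k/\epsilon$, $s=s_p(n)$ and $\ell\ge k$. Every positive semidefinite (PSD) matrix of order at most $n$ has $(\epsilon,p)$-accurate matrices of each of the following kinds:*

1. *one with at most $\ell$ columns and $\mathrm{nnz}(\mathbf\Omega)\le C\big(s+sk/\log(2\ell/k)\big)$;*
2. *one with at most $k$ columns and $\mathrm{wires}(\mathbf\Omega)\le C\big(s+sk/\log 2s\big)$;*
3. *one that selects at most $Cs$ instances.*

Together these theorems give Tbl 1.

**Remark 1 (the double Nyström method).** A worst-case guarantee needs $|S|\ge s/5$, so a dense $|S|\times\ell$ block has $\Omega(s\ell)$ entries. For $\ell\le(1-\delta)s$, sparsity improves on $s\ell$ by a factor of order $\min\{\ell,(\ell/k)\log(2\ell/k)\}$, and by no more. At $\ell=\Theta(k)$, no fast linear transform or multilevel scheme improves on it by more than $O(\log 2s)$.

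**Remark 2 (the final embedding).** Whatever $\ell$ is, the $k$ principal components of a point are $\mathbf Z^\top\mathbf c$, where $\mathbf c$ is its vector of kernel values and $\mathbf Z$ has $k$ columns. Let $\epsilon\le1/2$ and $n\ge256k/\epsilon$. By Thm 1 with $\ell=k$, this map needs $\Omega(s+sk/\log2s)$ wires in the worst case for every accurate scheme, including column sampling.

**Remark 3 (the threshold).** For $p=1$ and $\epsilon\to0$, the change of regime occurs at $\ell=(1+o(1))k/\epsilon$. Indeed, suppose that projecting $\mathbf\Phi$ onto some of its columns leaves a residual $\mathbf E$. Then $t$ adaptively sampled further columns give expected squared rank-$k$ error at most $\mathrm{tr}(\mathbf K-\mathbf K_k)+(k/t)\|\mathbf E\|_F^2$ (Deshpande et al., 2006). Starting from $O(k/\sqrt\epsilon)$ columns that are $(\sqrt\epsilon,1)$-accurate, we see that $k/\epsilon+O(k/\sqrt\epsilon)$ columns suffice.

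**Remark 4 (scope).** The hard data sets are high-dimensional, with diameter small relative to the bandwidth. The costs count linear operations per instance, so they do not cover fast matrix multiplication across many instances. Thm 2 does not bound the time needed to find $\mathbf\Omega$. For $p=2$ and $\ell>k$, it uses the $\mathbf Z$ built in its proof, which may differ from the one-shot choice.

### 2.3 A Residual Identity

Both proofs use the following identity. Let $\mathbf V\in\mathbb R^{n\times k}$ have orthonormal columns, let $\mathbf R$ be PSD with $\mathbf R\mathbf V=0$, and let $\mathbf V^\top\mathbf Z=\mathbf I_k$. Put
$$\mathcal R(\mathbf Z)=(\mathbf I-\mathbf V\mathbf Z^\top)\mathbf R(\mathbf I-\mathbf Z\mathbf V^\top).$$
Its nonzero eigenvalues are those of
$$\mathbf R^{1/2}(\mathbf I-\mathbf Z\mathbf V^\top)(\mathbf I-\mathbf V\mathbf Z^\top)\mathbf R^{1/2}=\mathbf R+\mathbf R^{1/2}\mathbf Z\mathbf Z^\top\mathbf R^{1/2}.$$
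Hence
$$\begin{aligned}\mathrm{tr}\,\mathcal R(\mathbf Z)&=\mathrm{tr}(\mathbf R)+\mathrm{tr}(\mathbf Z^\top\mathbf R\mathbf Z),\\ \|\mathcal R(\mathbf Z)\|_F^2&=\|\mathbf R\|_F^2+2\,\mathrm{tr}(\mathbf Z^\top\mathbf R^2\mathbf Z)+\|\mathbf Z^\top\mathbf R\mathbf Z\|_F^2 .\end{aligned}\tag{1}$$

## A Analysis of the Lower Bounds

In this section, we first realize a prescribed leading eigenspace and tail by a Gaussian kernel. We then find an eigenspace that is far from every cheap subspace.

### A.1 The Gaussian Kernel Instances

The construction uses the flat limit of the kernel (see Barthelmé & Usevich, 2021).

**Lemma 1.** *Let $k<n$, and let $\mathbf V\in\mathbb R^{n\times k}$ have orthonormal columns with $\mathbf 1\in\mathrm{col}(\mathbf V)$. Let $\mathbf R$ be PSD with null space $\mathrm{col}(\mathbf V)$, and let $\epsilon'>\epsilon$. There is a Gaussian kernel matrix on $n$ points such that, for every $(\epsilon,p)$-accurate $\mathbf\Omega$, some $\mathbf Z$ satisfies*
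$$\mathrm{col}(\mathbf Z)\subset\mathrm{col}(\mathbf\Omega),\qquad \mathbf V^\top\mathbf Z=\mathbf I_k,\qquad \mathrm{tr}(\mathbf Z^\top\mathbf R\mathbf Z)\le k\big(\epsilon'\|\mathbf R\|_{(p)}^p/k\big)^{1/p}.$$

*Proof.* Take points with Gram matrix $\sigma^2\tau\mathbf G$, where $\sigma$ is the bandwidth, $\mathbf G=\mathbf R+\Lambda\mathbf V\mathbf V^\top$ and $\Lambda>0$. As $\tau\to0$,
$$K_{ij}=1+\tau\,(G_{ij}-G_{ii}/2-G_{jj}/2)+O(\tau^2).$$
Let $\mathbf Q$ be an orthonormal basis of $\mathbf 1^\perp$. In the basis $(\mathbf 1/\sqrt n,\mathbf Q)$, the diagonal blocks of $\mathbf K$ are $n+O(\tau)$ and $\tau\mathbf Q^\top\mathbf G\mathbf Q+O(\tau^2)$. The off-diagonal blocks are $O(\tau)$. Block inversion gives
$$\tau\mathbf K^{-1}\to\mathbf Q(\mathbf Q^\top\mathbf G\mathbf Q)^{-1}\mathbf Q^\top=\mathbf R^\dagger+\Lambda^{-1}(\mathbf V\mathbf V^\top-\mathbf 1\mathbf 1^\top/n).$$
Letting $\Lambda\to\infty$, we obtain Gaussian kernel matrices $\mathbf K^{(j)}$ with $\tau_j(\mathbf K^{(j)})^{-1}\to\mathbf R^\dagger$. By continuity of eigenvalues, $\|\mathbf K^{(j)}-\mathbf K^{(j)}_k\|_{(p)}/\tau_j\to\|\mathbf R\|_{(p)}$.

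Suppose that the conclusion fails for every $\mathbf K^{(j)}$. Take a violating $\mathbf\Omega_j$ and a subspace $\mathcal Z_j\subset\mathrm{col}(\mathbf\Omega_j)$ of dimension at most $k$ that witnesses its accuracy. Let $\mathbf Y_j$ be an orthonormal basis of $\mathcal Z_j^\perp$. The spaces $(\mathbf K^{(j)})^{1/2}\mathcal Z_j$ and $(\mathbf K^{(j)})^{-1/2}\mathcal Z_j^\perp$ are orthogonal complements, so
$$\big(\mathbf K^{(j)}-\mathbf K^{(j)}\langle\mathcal Z_j\rangle\big)/\tau_j=\mathbf Y_j\big(\mathbf Y_j^\top\tau_j(\mathbf K^{(j)})^{-1}\mathbf Y_j\big)^{-1}\mathbf Y_j^\top.\tag{2}$$

Pass to a subsequence on which $\mathbf Y_j$ has constant size and converges to some $\mathbf Y$. Accuracy keeps Eqn (2) bounded, so $\mathbf Y^\top\mathbf R^\dagger\mathbf Y$ is invertible. Hence $\mathbf Y$ has exactly $n-k$ columns and $[\mathbf V,\mathbf Y]$ is invertible. For large $j$, the equations $\mathbf V^\top\mathbf Z_j=\mathbf I_k$ and $\mathbf Y_j^\top\mathbf Z_j=0$ define a basis $\mathbf Z_j$ of $\mathcal Z_j$, and these bases converge to some $\mathbf Z$.

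The limit of Eqn (2) is $\mathbf Y(\mathbf Y^\top\mathbf R^\dagger\mathbf Y)^{-1}\mathbf Y^\top$, which depends only on $\mathrm{col}(\mathbf Y)$. Evaluate it in the basis $(\mathbf I-\mathbf V\mathbf Z^\top)\mathbf U$, where $\mathbf U$ is an orthonormal basis of $\mathrm{col}(\mathbf V)^\perp$. The result is $\mathcal R(\mathbf Z)$.

Thus $\|\mathcal R(\mathbf Z)\|_{(p)}^p\le(1+\epsilon)\|\mathbf R\|_{(p)}^p$, and Eqn (1) gives $\|\mathbf Z^\top\mathbf R\mathbf Z\|_{(p)}^p\le\epsilon\|\mathbf R\|_{(p)}^p$. For large $j$, the matrix $\mathbf Z_j$ satisfies this bound with $\epsilon'$ in place of $\epsilon$. Hölder's inequality then gives the stated conclusion for $\mathbf\Omega_j$, a contradiction. □

For the flat tail $\mathbf R=\mathbf I-\mathbf V\mathbf V^\top$, Lem 1 gives
$$\|\mathbf Z\|_F^2=k+\mathrm{tr}(\mathbf Z^\top\mathbf R\mathbf Z)\le k+\frac{\epsilon'}{\epsilon}\cdot\frac{kn}{s_p(n)}.\tag{3}$$

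### A.2 The Subspaces of Small Cost

Rounding the entries of $\mathbf\Omega$ does not give a net of column spaces, since $\mathbf\Omega$ may be arbitrarily ill-conditioned. We instead apply the tensor-power rank argument of Welch (1974) and Alon (2009) to the minors of $\mathbf\Omega$.

Let $n\ge4$, $1\le\ell\le n$ and $1\le N\le n\ell$. We consider two classes of matrices $\mathbf\Omega\in\mathbb R^{n\times\ell}$, each with a number $H$:

- (a) $\mathrm{nnz}(\mathbf\Omega)\le N$, with $H=N\log(2en\ell/N)$;
- (b) $\mathrm{wires}(\mathbf\Omega)\le N$, with $H=7N\log n$.

In both cases $H\ge\log(2en)$.

**Lemma 2.** *In either class, the set of projections $\mathbf P_{\mathbf\Omega}$ contains a net of size at most $2e^{2H}$ and Frobenius radius $2\sqrt{H/n}$.*

*Proof.* Discard columns of $\mathbf\Omega$ until the remaining ones form a basis of $\mathrm{col}(\mathbf\Omega)$. The *template* of what remains is its set of nonzero positions in case (a), and its unweighted circuit with the remaining output gates in case (b).

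There are at most $e^H$ templates. In case (a), their number is at most $\sum_{i\le N}\binom{n\ell}{i}\le(en\ell/N)^N$. In case (b), repeatedly deleting gates without incoming wires leaves at most $N$ gates. Listing the wires and the output set then gives at most $((n+N)^2+1)^N2^N\le n^{7N}$ possibilities.

Fix a template with $j\ge1$ columns; an empty template contributes only the zero projection. Let $\mathbf w$ be its at most $N$ entries or wire weights, and let $\boldsymbol\mu(\mathbf w)$ be the vector of all $j\times j$ minors. We claim that the tensors $\boldsymbol\mu(\mathbf w)^{\otimes n}$ span a space of dimension at most $e^H$. It suffices to count the monomials in $\mathbf w$ that occur in them.

- In case (a), these monomials have degree at most $n\ell$. There are at most $\binom{n\ell+N}{N}\le e^H$ of them.
- In case (b), a path uses each wire at most once. As a function of one weight $w$, the matrix therefore has the form $\mathbf\Omega_0+w\,\mathbf a\mathbf b^\top$. Every minor is affine in each weight, so at most $(n+1)^N\le e^H$ monomials occur.

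Take $M$ projections from this template with pairwise distances greater than $2\sqrt{H/n}$. Let $\mathbf u_1,\dots,\mathbf u_M$ be their tensors, normalized to unit length. If $\theta_i$ are the principal angles between two distinct ones of these subspaces, the Cauchy–Binet formula gives
$$\langle\mathbf u_a,\mathbf u_b\rangle^2=\prod_i\cos^{2n}\theta_i\le e^{-n\sum_i\sin^2\theta_i}=e^{-n\|\mathbf P_a-\mathbf P_b\|_F^2/2}\le e^{-2H}.$$
Their Gram matrix $\mathbf\Gamma$ has rank at most $e^H$. Hence
$$M^2=\mathrm{tr}(\mathbf\Gamma)^2\le e^H\|\mathbf\Gamma\|_F^2\le e^HM+e^{-H}M^2,$$
and $M\le2e^H$. The union of maximal separated sets, one for each template, is the required net. □

We next use concentration on the rotation group.

**Proposition 1.** (Meckes, 2019, Thm 5.17) *If $\mathbf O$ is Haar distributed on $SO(d)$ and $f$ is 1-Lipschitz in the Frobenius norm, then $\Pr[f(\mathbf O)\ge\mathbb Ef(\mathbf O)+t]\le e^{-(d-2)t^2/24}$.*

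**Lemma 3.** *For $n\ge4$ and $1\le r<n$, there is $\mathbf V'\in\mathbb R^{n\times r}$ with orthonormal columns orthogonal to $\mathbf 1$ such that*
$$\sqrt n\,\|\mathbf P_{\mathbf\Omega}\mathbf V'\|_F\le\sqrt{r\ell}+27\sqrt H$$
*simultaneously for all $\ell$, all $N$, and all $\mathbf\Omega$ in either class.*

*Proof.* Let $\mathbf V'$ consist of the first $r$ columns of $\mathbf Q\mathbf O$, where $\mathbf O$ is Haar distributed on $SO(n-1)$. For a projection $\mathbf P$ of rank at most $\ell$, the function $f=\|\mathbf P\mathbf V'\|_F$ is 1-Lipschitz and $\mathbb Ef^2\le r\ell/(n-1)$. Thus $\sqrt n\,\mathbb Ef\le\sqrt{r\ell}+1$. Since $n-3\ge n/4$, Proposition 1 gives
$$\Pr\big[\sqrt n f>\sqrt{r\ell}+1+24\sqrt H\big]\le e^{-6H}.$$
The probability of failure somewhere on one net of Lem 2 is at most $2e^{-4H}\le2(2en)^{-4}$. There are at most $2n^3$ choices of class, $\ell$ and $N$, so some $\mathbf V'$ succeeds on all the nets. Passing from a net point to $\mathbf P_{\mathbf\Omega}$ adds at most $2\sqrt H$, and $1\le\sqrt H$. □

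### A.3 The Proof of Theorem 1

We use one elementary implication. If $0<u\le v$ and $N,a>0$, then
$$N\log(2ev/N)\ge au\quad\Longrightarrow\quad N\ge c_a\,\frac{u}{\log(2v/u)},\tag{4}$$
where $c_a>0$ depends only on $a$. To see this, put $y=u/N$. Then $ay\le\log(2ev/u)+\log y$, and $\log y\le ay/2+\log(2/a)$.

*Proof of Theorem 1.* **Step 1: nonzero rows.** This is the familiar block instance for column selection. Let $n'=k\lfloor n/k\rfloor\ge n/2$, and let $\mathbf V\in\mathbb R^{n'\times k}$ hold the normalized indicators of $k$ equal groups. Apply Lem 1 with the flat tail and $\epsilon'=2\epsilon$. Eqn (3) gives $\|\mathbf Z\|_F^2\le3kn'/s_p(n')$.

If $\mathbf\Omega$ has $t$ nonzero rows, then $k=\mathrm{tr}(\mathbf V^\top\mathbf Z)\le\sqrt{tk/n'}\,\|\mathbf Z\|_F$. Hence $t\ge s_p(n')/3\ge s/5$.

This proves the last claim of the theorem, and proves both inequalities when $k<4/\delta$. From now on assume $k\ge4/\delta$, and put $r=k-1$. It suffices to obtain the second term of each inequality, since we may use the instance belonging to the larger term. We pad $\mathbf\Omega$ with zero columns so that it has exactly $\ell$.

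**Step 2: a random leading eigenspace.** When $p=1$, replace $n$ by $\lceil64k/(\delta^2\epsilon)\rceil$, which does not change $s$. For both values of $p$ we have $s\le\delta n/8$.

Take $\mathbf V=[\mathbf V',\mathbf 1/\sqrt n]$ with $\mathbf V'$ from Lem 3. Apply Lem 1 with the flat tail and $\epsilon'=(1+\delta/8)\epsilon$. Eqn (3) gives $\|\mathbf Z\|_F^2\le(1+\delta/4)kn/s$. If $\mathbf Z'$ denotes the first $r$ columns of $\mathbf Z$, then
$$r=\mathrm{tr}(\mathbf V'^\top\mathbf Z')\le\|\mathbf P_{\mathbf\Omega}\mathbf V'\|_F\|\mathbf Z\|_F .$$
Together with Lem 3, this gives
$$\sqrt\ell+27\sqrt{H/r}\ \ge\ \sqrt{\frac{(r/k)\,s}{1+\delta/4}}\ \ge\ \sqrt{(1-\delta/2)s}.$$
Since $\ell\le(1-\delta)s$, we get $27\sqrt{H/r}\ge\delta\sqrt s/4$. Therefore $H\ge c\delta^2ks$ in both classes.

In class (b), take $N=\mathrm{wires}(\mathbf\Omega)$. We have $n\le65s/\delta^2$ for $p=1$ and $n\le s^2$ for $p=2$, so $\log n\le C_\delta\log2s$. This proves the circuit bound for both errors.

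In class (a), take $N=\mathrm{nnz}(\mathbf\Omega)$. Eqn (4) gives
$$\mathrm{nnz}(\mathbf\Omega)\ge c_\delta\,\frac{sk}{\log\big(2\cdot\frac ns\cdot\frac\ell k\big)}.\tag{5}$$
This proves the sparse bound for $p=1$. For $p=2$, the ratio $n/s$ is unbounded, and a different instance is needed to remove it.

**Step 3: a tail with two levels.** Let $p=2$, and put
$$m=\big\lceil\max\{k/\epsilon,\ 48^2\epsilon\ell^2/k\}\big\rceil,\qquad s_0=s_2(m).$$
Then $48\ell\le s_0\le m$ and $m/s_0=\sqrt{\epsilon m/k}\le68\ell/k$. If $m>n$, then $n/s\le m/s_0$ and Eqn (5) suffices.

Otherwise put $g=\lfloor n/m\rfloor$ and $n'=gm\ge n/2$, and divide $n'$ indices into $m$ groups of size $g$. Let the rows of $\mathbf F\in\mathbb R^{m\times n'}$ be the group indicators divided by $\sqrt g$, so that $\mathbf F\mathbf F^\top=\mathbf I_m$. Take $\mathbf V_0=[\mathbf V_0',\mathbf 1/\sqrt m]$, with $\mathbf V_0'$ from Lem 3 in dimension $m$. Define
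$$\mathbf V=\mathbf F^\top\mathbf V_0,\qquad\mathbf R=(\mathbf I-\mathbf F^\top\mathbf F)+\sqrt g\,\mathbf F^\top(\mathbf I-\mathbf V_0\mathbf V_0^\top)\mathbf F.$$
These satisfy the hypotheses of Lem 1, and $\|\mathbf R\|_F^2=n'-m+g(m-k)\le2n'$. With $\epsilon'=2\epsilon$, the lemma gives $\mathrm{tr}(\mathbf Z^\top\mathbf R\mathbf Z)\le2\sqrt{\epsilon kn'}$.

The matrix $\mathbf R$ dominates both $\mathbf I-\mathbf V\mathbf V^\top$ and its own second summand. Since $k\le\sqrt{\epsilon km}$, it follows that
$$\|\mathbf Z\|_F^2\le3\sqrt{\epsilon kn'},\qquad\|\mathbf F\mathbf Z\|_F^2\le3\sqrt{\epsilon km}.$$

We now turn $\mathbf\Omega$ into a much sparser matrix in dimension $m$ by sampling its rows, in the manner of Maurey's empirical method. Let $\mathbf D$ be diagonal with independent entries, equal to $\sqrt g$ with probability $1/\sqrt g$ and to $0$ otherwise. Put $\mathbf\Omega_D=\mathbf F\mathbf D\mathbf\Omega\in\mathbb R^{m\times\ell}$. Each entry $D_{ii}$ has mean $1$ and variance at most $\sqrt g$, so
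$$\bar N:=\mathbb E\,\mathrm{nnz}(\mathbf\Omega_D)\le\frac{\mathrm{nnz}(\mathbf\Omega)}{\sqrt g},\qquad \mathbb E\|\mathbf F\mathbf D\mathbf Z\|_F^2\le\|\mathbf F\mathbf Z\|_F^2+\frac{\|\mathbf Z\|_F^2}{\sqrt g}\le6\sqrt{\epsilon km}=\frac{6km}{s_0}.$$
Moreover, $\mathrm{col}(\mathbf F\mathbf D\mathbf Z)\subset\mathrm{col}(\mathbf\Omega_D)$ and $\mathbb E\,\mathrm{tr}(\mathbf V_0'^\top\mathbf F\mathbf D\mathbf Z')=r$. The Cauchy–Schwarz inequality yields
$$m\,\mathbb E\|\mathbf P_{\mathbf\Omega_D}\mathbf V_0'\|_F^2\ge\frac{r^2s_0}{6k}\ge\frac{rs_0}{12}.$$

The function $h(x)=x\log(2em\ell/x)$, with $h(0)=0$, is concave. By Lem 3 and Jensen's inequality, the left side above is at most $2r\ell+2\cdot27^2h(\bar N)$. Since $\ell\le s_0/48$, we obtain $h(\bar N)\ge cks_0$.

Eqn (4) and $m/s_0\le68\ell/k$ now give $\bar N\ge cks_0/\log(2\ell/k)$. Finally, $\sqrt g\,s_0=s_2(n')\ge s/\sqrt2$, so
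$$\mathrm{nnz}(\mathbf\Omega)\ge\sqrt g\,\bar N\ge\frac{c\,sk}{\log(2\ell/k)}.\qquad\square$$

## B Analysis of the Upper Bounds

In this section, we replace the leading eigenvectors by a product of a weighted selection matrix and two sign matrices. Grouping equal sign patterns then gives both the sparse matrix and the circuit.

### B.1 The Sign Factorization

We use the following form of spectral sparsification.

**Proposition 2.** (Cohen et al., 2016) *For every matrix $\mathbf B$, $k\ge1$ and $\eta\in(0,1/2)$, there is a nonnegative diagonal $\mathbf D$ with $O(k/\eta^2)$ nonzero entries such that*
$$\|\mathbf B^\top(\mathbf D-\mathbf I)\mathbf B\|\le\eta\,(\|\mathbf B\|^2+\|\mathbf B\|_F^2/k).$$

We also use a standard estimate. If $\mathbf B$ is fixed and $\hat{\mathbf X}$ has $q$ columns and independent entries in $\{\pm1\}$, then
$$\mathbb E\|\mathbf B(\hat{\mathbf X}-\mathbb E\hat{\mathbf X})\|\le\sqrt{2\pi}\,\big(\|\mathbf B\|_F+\sqrt q\,\|\mathbf B\|\big).\tag{6}$$
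Indeed, symmetrization and contraction bound the left side by $\sqrt{2\pi}\,\mathbb E\|\mathbf B\mathbf G\|$ for a standard Gaussian $\mathbf G$. The Gordon–Chevet inequality (Halko et al., 2011, Prop 10.1) then gives Eqn (6).

The next lemma is a known form of Kashin's representation (Kashin, 1977; Lyubarskii & Vershynin, 2010). We include its short proof.

**Lemma 4.** *There are $k\le q\le Ck$ and $\mathbf J\in\{\pm1\}^{q\times k}$ such that $\|\mathbf J\|\le12\sqrt q$ and $\mathbf J^\top[-1,1]^q$ contains the Euclidean ball of radius $q/4$.*

*Proof.* Draw the signs uniformly and independently. By Eqn (6) and Markov's inequality, $\|\mathbf J\|\le12\sqrt q$ with probability at least $1/2$.

For a unit vector $\mathbf y$, the quantity $\|\mathbf J\mathbf y\|_1$ is a sum of $q$ independent nonnegative terms. Each has second moment $1$ and fourth moment at most $3$, and hence mean at least $1/\sqrt3$. The lower-tail inequality for nonnegative summands gives $\Pr[\|\mathbf J\mathbf y\|_1<q/2]\le e^{-cq}$.

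Take a $1/48$-net of the unit sphere with at most $97^k$ points, and let $q$ be a large constant multiple of $k$. Then some $\mathbf J$ satisfies the norm bound and has $\|\mathbf J\mathbf y\|_1\ge q/2$ on the net. It follows that $\|\mathbf J\mathbf y\|_1\ge q/4$ on the whole sphere. Since $\|\mathbf J\mathbf y\|_1$ is the support function of $\mathbf J^\top[-1,1]^q$, the claim follows. □

**Lemma 5.** *Let $\|\mathbf A\|^2\le3$ and $\|\mathbf A\|_F^2\le3k$, and suppose that the first $k$ columns $\mathbf V$ of $\mathbf A$ are orthonormal. For $\theta\in(0,1/2]$, there are $t\le Ck/\theta^2$, a matrix $\mathbf T$ with $t$ columns and one nonzero per column, and $\hat{\mathbf X}\in\{\pm1\}^{t\times q}$ such that*
$$\|\mathbf A^\top(\mathbf T\hat{\mathbf X}\mathbf J-\mathbf V)\|\le\theta.$$

*Proof.* Let $\eta\in(0,1)$, and let $\mathbf a$ be the vector of row norms of $\mathbf A$ divided by $\sqrt{3k}$. Apply Proposition 2 to $[\mathbf A,\mathbf a]$ with accuracy $\eta/8$. We obtain $\mathbf D=\mathrm{diag}(w_i)$ with $O(k/\eta^2)$ nonzeros such that
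$$\|\mathbf A^\top(\mathbf D-\mathbf I)\mathbf V\|\le\eta,\qquad\|\mathbf A^\top\mathbf D\mathbf A\|\le4,\qquad\mathrm{tr}(\mathbf A^\top\mathbf D\mathbf A)=3k\,\mathbf a^\top\mathbf D\mathbf a\le6k.$$

Let $\mathbf v_i$ be the $i$-th row of $\mathbf V$. For each $i$ with $w_i\mathbf v_i\ne0$, put $t_i=\lceil w_i\|\mathbf v_i\|^2/\eta^2\rceil$ copies of the column $\sqrt{w_i/t_i}\,\mathbf e_i$ into a matrix $\mathbf T_0$. Since $\sum_iw_i\|\mathbf v_i\|^2\le6k$, this matrix has $t=O(k/\eta^2)$ columns. It satisfies $\mathbf T_0\mathbf T_0^\top\preceq\mathbf D$ and $\mathbf T_0\mathbf T_0^\top\mathbf V=\mathbf D\mathbf V$.

Every row of $\mathbf T_0^\top\mathbf V$ has norm at most $\eta$. By Lem 4, $\mathbf T_0^\top\mathbf V=(4\eta/q)\mathbf X\mathbf J$ for some $\mathbf X\in[-1,1]^{t\times q}$. Round the entries of $\mathbf X$ independently to signs with $\mathbb E\hat{\mathbf X}=\mathbf X$, and set $\mathbf T=(4\eta/q)\mathbf T_0$. By Eqn (6),
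$$\mathbb E\|\mathbf A^\top(\mathbf T\hat{\mathbf X}\mathbf J-\mathbf D\mathbf V)\|\le\frac{4\eta}{q}\cdot\sqrt{2\pi}\,\big(\sqrt{6k}+2\sqrt q\big)\cdot12\sqrt q\le C\eta.$$
Fix an outcome that meets this bound, and take $\eta=\theta/(C+1)$. □

### B.2 The Proof of Theorem 2

*Proof.* If $\mathrm{rank}(\mathbf K)\le k$, then at most $k$ selected instances reproduce $\mathbf K$ exactly. Otherwise, let $\mathbf V$ hold the leading $k$ eigenvectors and let $\mathbf R=\mathbf K-\mathbf K_k$.

**Step 1: accuracy.** For $\mathbf M\in\{\mathbf R,\mathbf R^2\}$, put
$$\mu_M=\mathrm{tr}(\mathbf M)/k,\qquad\mathbf A_M=\mathbf M^{1/2}(\mathbf M+\mu_M\mathbf I)^{-1/2}.$$
Then $\|\mathbf A_M\|\le1$, $\|\mathbf A_M\|_F^2\le k$ and $\mathbf A_M\mathbf V=0$.

Let $\gamma=k/(8s)\le\epsilon/8$. Apply Lem 5 to $\mathbf A=[\mathbf V,\mathbf A_R,\mathbf A_{R^2}]$ with $\theta=\sqrt\gamma/2$, so that $t\le Cs$. The matrix $\mathbf Z_0=\mathbf T\hat{\mathbf X}\mathbf J$ satisfies $\|\mathbf V^\top\mathbf Z_0-\mathbf I\|\le1/2$ and $\|\mathbf A_M\mathbf Z_0\|\le\theta$. Hence $\mathbf Z=\mathbf Z_0(\mathbf V^\top\mathbf Z_0)^{-1}$ has $\mathbf V^\top\mathbf Z=\mathbf I_k$ and $\|\mathbf A_M\mathbf Z\|^2\le\gamma$.

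Since $\mathbf M^{1/2}\mathbf Z=(\mathbf M+\mu_M\mathbf I)^{1/2}\mathbf A_M\mathbf Z$, we have $\lambda_j(\mathbf Z^\top\mathbf M\mathbf Z)\le\gamma(\lambda_j(\mathbf M)+\mu_M)$ for $j\le k$. Therefore
$$\mathrm{tr}(\mathbf Z^\top\mathbf M\mathbf Z)\le2\gamma\,\mathrm{tr}(\mathbf M),\qquad\|\mathbf Z^\top\mathbf R\mathbf Z\|_F\le\gamma\Big(\|\mathbf R\|_F+\frac{\mathrm{tr}(\mathbf R)}{\sqrt k}\Big)\le2\gamma\sqrt{\frac nk}\,\|\mathbf R\|_F.$$
With $\mathbf\Psi=\mathbf\Phi(\mathbf I-\mathbf Z\mathbf V^\top)$, we also have
$$0\preceq\mathbf K-\mathbf K\langle\mathbf Z\rangle=\mathbf\Psi^\top(\mathbf I-\mathbf P_{\mathbf\Phi\mathbf Z})\mathbf\Psi\preceq\mathbf\Psi^\top\mathbf\Psi=\mathcal R(\mathbf Z).$$
By Eqn (1), the relative excess error is at most $2\gamma\le\epsilon$ for $p=1$. For $p=2$, it is at most $4\gamma+4\gamma^2n/k\le\epsilon/2+\epsilon/16$.

Thus every $\mathbf\Omega$ with $\mathrm{col}(\mathbf Z_0)\subset\mathrm{col}(\mathbf\Omega)$ is $(\epsilon,p)$-accurate. Selecting the at most $t$ instances that occur in $\mathbf T$ proves part 3.

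**Step 2: nonzeros.** If $\ell<2q$, take $\mathbf\Omega=\mathbf Z_0$. It has at most $tk$ nonzeros, and $\log(2\ell/k)=O(1)$.

Otherwise we use the block decomposition of Lupanov (1956), which also underlies the mailman algorithm (Liberty & Zucker, 2009). Cut the columns of $\hat{\mathbf X}$ into $\lceil q/b\rceil$ blocks of width at most $b$. In block $j$, group the $t$ rows by their sign pattern, and let $\mathbf E_j$ be the membership matrix of these groups. It has one nonzero per row and at most $2^b$ columns. The block equals $\mathbf E_j$ times the matrix of its patterns.

Hence the column space of $\mathbf\Omega=\mathbf T[\mathbf E_1,\mathbf E_2,\dots]$ contains $\mathrm{col}(\mathbf Z_0)$. This matrix has at most $q2^b$ columns and at most $t\lceil q/b\rceil$ nonzeros. The choice $b=\lfloor\log_2(\ell/q)\rfloor\ge c\log(2\ell/k)$ proves part 1.

**Step 3: wires.** The same decomposition applies $\hat{\mathbf X}^\top$ with at most $t\lceil q/b\rceil+q2^b$ wires: first sum within the groups, then combine the sums according to the patterns. With $b=\lceil\frac12\log_2 2t\rceil$, this is $O(t+tq/\log2t)$.

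In the same way, $\mathbf J^\top$ needs $O(q+qk/\log2q)$ wires, and $\mathbf T^\top$ needs $t$. We have $t=O(s)$, $q=O(k)$ and $k\le s$. Composing the three circuits therefore gives $\mathrm{wires}(\mathbf Z_0)=O(s+sk/\log2s)$, which proves part 2. □

**Remark 5.** Each block $\mathbf T\mathbf E_j$ is a weighted clustering of the spanning set, in which an instance may be repeated. For $2q\le\ell\le(1-\delta)s$, the optimal order of cost is thus attained by overlaying $O(1+k/\log(2\ell/k))$ such clusterings. This scheme lies between $K$-means sampling and CAPS.
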